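# Second-order methods for non-convex maximum eigenvalue functions: uniform rates and evaluation complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many evaluations of $(\mathcal F,\mathcal F',\mathcal F'')$ are needed to minimize $f=\lambda_1\circ\mathcal F$ when $\mathcal F''$ is Lipschitz and $f$ grows quadratically at the minimum. On a neighborhood determined by the growth and derivative bounds alone, the worst-case answer for deterministic methods is
$$\log_2\log(1/\varepsilon)+\Theta\big(\min\{r^2,\log\log(1/\varepsilon)\}\big),$$
up to an additive constant depending on those bounds. Here $r$ bounds the number of eigenvalues near the largest one. Gaps among these eigenvalues, transversality and strict complementarity play no role. The upper bound is attained by an algorithm which, at each step, minimizes a cubic model globally and solves a linear least squares problem. Newton's count $\log_2\log(1/\varepsilon)+O(1)$ persists when $\lambda_1$ is replaced by any fixed Lipschitz semialgebraic function. It fails for a certain convex Lipschitz function, for which no deterministic method can guarantee an order above $3/2$.

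**Key words.** Eigenvalue optimization, composite optimization, eigenvalue multiplicity, quadratic convergence, evaluation complexity, lower bounds, o-minimal structures.

## 1. Introduction

We consider the eigenvalue program
$$\text{minimize}\quad f(x)=\lambda_1(\mathcal F(x)),\quad x\in\mathbb R^n,\tag{1}$$
where $\mathcal F:\mathbb R^n\to\mathbb S^m$ is smooth, and more generally the composite program
$$\text{minimize}\quad f(x)=\phi(\mathcal F(x)),\quad x\in\mathbb R^n,\tag{2}$$
with a known Lipschitz function $\phi$. For a smooth objective, Newton's method reaches accuracy $\varepsilon$ in $\log_2\log(1/\varepsilon)+O(1)$ steps. This guarantee is *uniform*: the neighborhood and the constant depend only on the growth of the objective and on bounds for its derivatives. Our question is whether (1) and (2) admit a guarantee of the same kind.

The classical second-order methods for (1) are due to Overton [19], Overton and Womersley [20], Shapiro and Fan [21] and Oustry [18]. They rely on the multiplicity of $\lambda_1$ at the solution. Noll and Apkarian [17], whose paper is our starting point, treat the estimate of this multiplicity as a fallible oracle and protect the Newton step by a Cauchy step. They obtain quadratic convergence if the oracle is right and regularity conditions hold. They do not bound the loss caused by wrong guesses. They also note that Fletcher's second-order method for (2) [10, Ch. 14] requires a polyhedral $\phi$.

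Bareilles, Iutzeler and Malick [4] have since identified the multiplicity rigorously near a transversal solution. The regularity conditions have been weakened in [8, 3], and superlinear methods based on cutting planes are studied in [11]. The quadratic convergence results are asymptotic. Their neighborhoods and constants depend on the smallest nonzero eigenvalue gap and on regularity moduli of the solution, which may be arbitrarily small for bounded data. The one technique we know to be insensitive to these quantities minimizes the full second-order model [1, 6, 15]. Under quadratic growth it yields order $3/2$.

Assuming a Lipschitz Hessian and quadratic growth, and writing $r$ for the number of eigenvalues near the top, we prove the following.

- One algorithm has R-order two *uniformly*. Over an entire run it loses $O(r^2)$ steps against Newton's count, for all $n$ and $m$ (Theorem 1).
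- At high accuracy, every deterministic method loses a number of steps of order $r^2$ on some instance. This holds for convex problems, and even if the true multiplicity is supplied (Theorem 2 and Corollary 1).
- Model minimization alone has worst-case order exactly $3/2$. For strongly convex $\mathcal F$ and multiplicity $\bar r\ge3$, its worst-case order is exactly $3/(2-2^{1-\bar r})$ (Proposition 2).
- Uniform order two holds in (2) for every Lipschitz $\phi$ definable in an o-minimal structure, convex or not (Theorem 3). For general convex $\phi$, the best order a deterministic method can guarantee is $3/2$, even asymptotically (Theorem 4).

The main idea is to guess two integers: a multiplicity and the corank of a Jacobian. Their values at the solution need not be found. It is enough to find their values *at the resolution of the current error*. These change fewer than $2r^2$ times, and each change costs a bounded number of steps.

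Several ingredients are borrowed. Rank equations are used to regularize singular systems in [12, 14], and square-root thresholds appear in [7]. Using the model value as a merit function follows the idea of [23]. Our counting of scales is similar in spirit to [24]. The lower bounds use a resisting oracle [16]; see [2] for smooth second-order methods.

The results count evaluations of $(\mathcal F,\mathcal F',\mathcal F'')$ in exact arithmetic. They do not bound the work in the model subproblem, which must be solved globally. That subproblem is convex if $\mathcal F$ is matrix convex, but it may be hard in general.

Sections 3 and 4 treat the Cauchy and Newton steps, and Section 5 combines them. Section 6 contains the lower bound. Section 7 examines what happens without the guess, and Section 8 deals with program (2).

## 2. Notation

We write $X\bullet Y=\operatorname{tr}(XY)$, and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\|\cdot\|$ denotes the norm of a Euclidean space, the spectral norm on the target space $\mathbb S^m$, and the induced norms of multilinear maps. Adjoints are marked by $*$ and pseudo-inverses by $\dagger$. In (2), $\phi$ is 1-Lipschitz on a finite-dimensional normed space. Sections 3 and 4 apply to every such $\phi$.

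Throughout, $\kappa\ge10$ is a known constant, $\rho=(10\kappa)^{-4}$, and $\mathcal F$ is of class $\mathcal C^2$ with $\kappa$-Lipschitz second derivative.

**Definition 1.** *A point $\bar x$ is a $\kappa$-minimum if $\|\mathcal F'(\bar x)\|\le\kappa$, $\|\mathcal F''(\bar x)\|\le\kappa$, and*
$$f(y)\ge f(\bar x)+\kappa^{-1}\|y-\bar x\|^2\quad\text{for }\|y-\bar x\|\le1/\kappa.\tag{3}$$
*In program (1), its cluster size is the number of eigenvalues of $\mathcal F(\bar x)$ in $[f(\bar x)-1/\kappa,f(\bar x)]$.*

Every local minimum with quadratic growth is a $\kappa$-minimum for large $\kappa$. On the ball in (3), both $\|\mathcal F'\|$ and $\|\mathcal F''\|$ are at most $2\kappa$. We put $\bar f=f(\bar x)$ and $\bar X=\mathcal F(\bar x)$. For the current iterate $x$ we put $X=\mathcal F(x)$ and $e=\|x-\bar x\|$.

## 3. The Cauchy step

Let $T_x$ be the second-order Taylor polynomial of $\mathcal F$ at $x$, and set
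$$U_x(y)=\phi(T_x(y))+\tfrac\kappa3\|y-x\|^3,\qquad M(x)=\min\{U_x(y):\|y-x\|\le\tfrac1{2\kappa}\}.\tag{4}$$
Let $x^C$ attain the minimum, and put $h=\|x^C-x\|$. As in [17], we call this safeguard the Cauchy point, although here it uses second derivatives. Taylor's formula gives
$$f(y)+\tfrac\kappa6\|y-x\|^3\le U_x(y)\le f(y)+\tfrac\kappa2\|y-x\|^3.\tag{5}$$
The next lemma is the usual Hölder stability argument (cf. [1, 5]).

**Lemma 1.** *Let $\bar x$ be a $\kappa$-minimum and $e\le\rho$. Then $0.99e\le h\le1.01e$. The closed ball $D$ with center $x^C$ and radius $\kappa h^{3/2}$ contains $\bar x$, and every $z\in D$ satisfies*
$$\|z-\bar x\|\le3\kappa e^{3/2}\le e^{5/4},\qquad M(z)\le M(x)-\tfrac\kappa{12}h^3.$$

*Proof.* The point $\bar x$ is admissible in (4), and $x^C$ lies in the ball of (3). Hence (5) gives
$$\kappa^{-1}\|x^C-\bar x\|^2+\tfrac\kappa6h^3\le M(x)-\bar f\le\tfrac\kappa2e^3.\tag{6}$$
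Thus $\|x^C-\bar x\|\le\kappa e^{3/2}/\sqrt2\le e/100$. This gives the bounds on $h$ and shows $\bar x\in D$. For $z\in D$ we obtain
$$\|z-\bar x\|\le2\kappa h^{3/2}\le3\kappa e^{3/2}\le e^{5/4}\le e/100.$$
Applying (6) at $z$ and then at $x$ yields $M(z)\le\bar f+\kappa h^3/12\le M(x)-\kappa h^3/12$. ∎

## 4. The Newton step

Put $\tau=\sqrt h$. In program (1), let $\hat r$ be the number of eigenvalues of $X$ in $[\lambda_1(X)-\tau,\lambda_1(X)]$. This is Overton's rule [19] with a particular tolerance. Let $[Q,Q_\perp]$ be an orthogonal matrix of eigenvectors of $X$, with $Q$ belonging to the first $\hat r$ eigenvalues. Define the Schur complement
$$\Theta(Y,t)=Q^\top YQ-tI+Q^\top YQ_\perp\big(tI-Q_\perp^\top YQ_\perp\big)^{-1}Q_\perp^\top YQ.\tag{7}$$
It takes values in $E=\mathbb S^{\hat r}$, equipped with the Frobenius norm. The last term is absent if $\hat r=m$. The equation $\Theta(Y,t)=0$ says that $t$ is an eigenvalue of $Y$ of multiplicity $\hat r$. In Section 8, other maps $\Theta$ into a Euclidean space $E$ will be used.

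Put
$$W(y,t)=\Theta(\mathcal F(y),t),\qquad w=(x,f(x)),\qquad \bar w=(\bar x,\bar f).$$
Let $A=W_y(w):\mathbb R^n\to E$ be the partial derivative in $y$. Obtain $A_0$ from $A$ by replacing all singular values $\le\tau$ by zero. This is the second guess. Let $P$ and $\Pi$ be the orthogonal projectors onto $\ker A_0$ and $(\operatorname{range}A_0)^\perp$. The tangent program is the linear least squares problem
$$\underset{\Delta=(d,s)\in\mathbb R^n\times\mathbb R}{\text{minimize}}\quad\|W(w)+W'(w)\Delta\|^2+\big\|\Pi\big(A+W_y'(w)[\Delta]\big)P\big\|_F^2.\tag{8}$$
We take any solution and put $x^N=x+d$. Only $\mathcal F(x)$, $\mathcal F'(x)$ and $\mathcal F''(x)$ are used. For $m=1$ and $x$ near $\bar x$, this is Newton's method.

The next result allows both guesses to be false, as long as they are nearly true at the scale $e$.

**Proposition 1.** *There is an absolute constant $c_0$ with the following property. Let $\bar x$ be a $\kappa$-minimum, $0<\delta\le1/\kappa$, $\dim E\le1/\delta$, and $0<e\le\min\{\rho,\delta^{c_0}\}$. Suppose that*

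(a) *on the ball of radius $\delta$ about $\bar w$, the map $W$ is $\mathcal C^2$, and $\|W'\|$, $\|W''\|$ and the Lipschitz constant of $W''$ are at most $1/\delta$;*

(b) *$f(y)-t\le\|W(y,t)\|/\delta$ on this ball;*

(c) *$\|W(\bar w)\|\le e^3/\delta$, and each singular value of $W_y(\bar w)$ is either at most $e^3/\delta$ or at least $\delta$.*

*Then $\|x^N-\bar x\|\le\delta^{-c_0}e^2$.*

*Proof.* Write $a\lesssim b$ if $a\le\delta^{-c}b$ for an absolute $c$ independent of $c_0$. Finitely many such exponents occur, and $c_0$ is chosen large in comparison with all of them. We have $\|w-\bar w\|\lesssim e$. For maps $\mathbb R^n\to E$, the Frobenius and operator norms differ by at most the factor $\sqrt{\dim E}\lesssim1$.

Let $J=W_y(\bar w)$ and $H=W_{yy}(\bar w)$. Obtain $J_0$ from $J$ by replacing the small singular values in (c) by zero. Then $\|J-J_0\|\lesssim e^3$ and $\|J_0^\dagger\|\lesssim1$. Let $\bar P$ and $\bar\Pi$ project onto $\ker J_0$ and $(\operatorname{range}J_0)^\perp$.

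1) Let $\Delta=(d,s)$ be a unit vector, and choose $\alpha=\pm e$ with $\alpha s\le0$. By minimality of $\bar x$, (b) and Taylor's formula,
$$e|s|\le f(\bar x+\alpha d)-(\bar f+\alpha s)\lesssim\|W(\bar w+\alpha\Delta)\|\lesssim e\|W'(\bar w)\Delta\|+e^2.$$
Therefore
$$|s|\lesssim\|W'(\bar w)\Delta\|+e.\tag{9}$$

2) Let $u\in\ker J_0$ be a unit vector. Put $v=-\frac12J_0^\dagger H[u,u]$ and $y=\bar x+eu+e^2v$. Since $J_0v+\frac12H[u,u]=\frac12\bar\Pi H[u,u]$, Taylor's formula gives
$$\big\|W(y,\bar f)-\tfrac12e^2\bar\Pi H[u,u]\big\|\lesssim e^3.$$
As $v\perp u$, we have $\|y-\bar x\|\ge e$. So (3) and (b) give $e^2\lesssim\|W(y,\bar f)\|$. Dividing by $e^2$ and absorbing the remainder, we find
$$\|u\|^2\lesssim\|\bar\Pi H[u,u]\|\quad\text{for all }u\in\ker J_0.\tag{10}$$

3) Consider the linear map
$$\bar L\Delta=\big(W'(\bar w)\Delta,\ \bar\Pi\,W_y'(\bar w)[\Delta]\,\bar P\big).$$
For a unit vector $\Delta=(d,s)$ put $\eta=\|\bar L\Delta\|+e$. By (9), $|s|\lesssim\eta$. The first component of $\bar L\Delta$ then gives $\|J_0d\|\lesssim\eta$, so $u=\bar Pd$ satisfies $\|d-u\|\lesssim\eta$. The second component now gives $\|\bar\Pi H[u,\cdot]\bar P\|\lesssim\eta$. Apply this operator to $u$ and use (10) to get $\|u\|\lesssim\eta$. Altogether $1=\|\Delta\|\lesssim\eta$. Absorbing $e$, we conclude that $\|\Delta\|\lesssim\|\bar L\Delta\|$ for all $\Delta$.

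4) Since $\|A-J_0\|\lesssim e$, the first $\operatorname{rank}J_0$ singular values of $A$ are at least $\delta/2$, and the others are $\lesssim e$. By Lemma 1, $\sqrt e/2\le\tau\le2\sqrt e$, so $\tau$ separates the two groups. Hence $A_0$ and $J_0$ have equal rank, and $\|A_0-J_0\|\lesssim e$. For orthogonal projectors of equal rank,
$$\|\Pi-\bar\Pi\|=\|\Pi(I-\bar\Pi)\|=\|\Pi(J_0-A_0)J_0^\dagger\|\lesssim e.$$
Likewise $\|P-\bar P\|\lesssim e$. The linear part $L$ of the residual in (8) therefore satisfies $\|L-\bar L\|\lesssim e$. By part 3, $\|\Delta\|\lesssim\|L\Delta\|$ for all $\Delta$.

5) Evaluate the residual of (8) at $\bar\Delta=\bar w-w$. Up to errors $\lesssim e^2$, its two components are $W(\bar w)$ and
$$\Pi J_0P=(\Pi-\bar\Pi)J_0(P-\bar P).$$
Both have norm $\lesssim e^2$. A solution $\Delta$ of (8) has no larger residual, so $\|L(\Delta-\bar\Delta)\|\lesssim e^2$. Part 4 gives $\|\Delta-\bar\Delta\|\lesssim e^2$. ∎

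## 5. Combined algorithm

The ball $D$ of Lemma 1 is known to contain the solution. Projecting $x^N$ onto it cannot spoil a good Newton step, and it repairs a bad one. This leads to Figure 1.

| | **Combined algorithm** |
|---|---|
| 1. | At $x$, compute $x^C$, $h$ and $M(x)$ from (4). If $h=0$, stop. |
| 2. | With $\tau=\sqrt h$, choose $\Theta$ as in (7) and compute $P$ and $\Pi$. |
| 3. | Solve (8) to obtain $x^N$. |
| 4. | Let $x^P$ be the projection of $x^N$ onto the ball with center $x^C$ and radius $\kappa h^{3/2}$. |
| 5. | If $M(x^P)\le M(x)-\kappa h^3/12$, replace $x$ by $x^P$. Otherwise replace $x$ by $x^C$. Return to step 1. |

**Fig. 1.** If the algorithm stops, the sequence is continued as a constant.

To describe what step 2 sees, let $\bar x$ be a $\kappa$-minimum of (1) with cluster size $r$, and put $\gamma_0=1/(10\kappa r)$. Fix an ordered orthonormal eigenbasis of $\bar X$, and let $\bar Q_j$ consist of its first $j$ vectors. Define
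$$\mathcal J_j:\mathbb R^n\to(\mathbb S^j,\|\cdot\|_F),\qquad\mathcal J_jd=\bar Q_j^\top(\mathcal F'(\bar x)d)\bar Q_j.$$
For a resolution $0<\sigma\le\gamma_0$, let

- $r(\sigma)$ be the number of eigenvalues of $\bar X$ in $[\bar f-\sigma,\bar f]$;
- $\nu(\sigma)$ be the number of eigenvalues of $\mathcal J_{r(\sigma)}\mathcal J_{r(\sigma)}^*$ in $[0,\sigma^2]$.

Both functions are nondecreasing. For $r(\sigma)$ this is clear. The number $\nu(\sigma)$ is the largest dimension of a subspace of $\mathbb S^{r(\sigma)}$ on which $\|\mathcal J_{r(\sigma)}^*Z\|\le\sigma\|Z\|_F$. After padding with zeros, such a subspace remains admissible at every larger resolution.

Since $1\le r(\sigma)+\nu(\sigma)\le2r^2$, the pair has fewer than $2r^2$ jumps. Let $\Gamma$ consist of the jump points and $\gamma_0$. Then $|\Gamma|\le2r^2$. The algorithm does not know $\Gamma$.

**Lemma 2.** *There is an absolute constant $c_1$ with the following property. If $0<e\le\rho$, $e^3<\gamma_0$, and $\gamma$ is the smallest element of $\Gamma$ exceeding $e^3$, then*
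$$\|x^P-\bar x\|\le\gamma^{-c_1}e^2.\tag{11}$$

*Proof.* If $e>\gamma^{c_1}$, then (11) follows from Lemma 1. Assume $e\le\gamma^{c_1}$ with $c_1$ large. We use $\lesssim$ as before, with $\gamma$ in place of $\delta$. In particular $\kappa,r\lesssim1$.

The pair $(r(\sigma),\nu(\sigma))$ is constant on $(e^3,\gamma)$. Let $j$ be the value of $r(\sigma)$ there. The gaps $\bar f-\lambda_i(\bar X)$ are at most $e^3$ for $i\le j$ and at least $\gamma$ for $i>j$. Each singular value of $\mathcal J_j$ is likewise at most $e^3$ or at least $\gamma$.

Since $\|X-\bar X\|\le2\kappa e$, Weyl's inequality gives
$$\lambda_1(X)-\lambda_i(X)\le5\kappa e<\tau\quad(i\le j),\qquad\lambda_1(X)-\lambda_i(X)\ge\gamma/2>\tau\quad(i>j).$$
Thus $\hat r=j$. On the convex set $\Omega=\{(Y,t):\|Y-X\|+|t-f(x)|\le\gamma/4\}$ we have
$$tI-Q_\perp^\top YQ_\perp\succeq\tfrac\gamma4I,\qquad\|Q_\perp^\top YQ\|\le\tfrac\gamma4.\tag{12}$$
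Consequently the first three derivatives of $\Theta$ are $\lesssim1$ on $\Omega$. Moreover, $\Omega$ contains $(\mathcal F(y),t)$ whenever $\|(y,t)-\bar w\|\le\gamma^3$. This gives hypothesis (a) of Proposition 1, with $\delta$ a fixed power of $\gamma$.

Let $v=Qa+Q_\perp b$ be a unit vector. By (12), maximizing the quadratic form over all $b$ gives
$$v^\top(Y-tI)v\le a^\top\Theta(Y,t)a\le\|\Theta(Y,t)\|_F.$$
This proves (b).

For (c), obtain $\tilde X$ from $\bar X$ by raising its first $j$ eigenvalues to $\bar f$. Then $\|\tilde X-\bar X\|\le e^3$ and $(\tilde X,\bar f)\in\Omega$. As $\tilde X-\bar fI$ has rank $m-j$, we have $\Theta(\tilde X,\bar f)=0$. Hence $\|W(\bar w)\|\lesssim e^3$.

The columns of
$$V=Q+Q_\perp(\bar fI-Q_\perp^\top\tilde XQ_\perp)^{-1}Q_\perp^\top\tilde XQ$$
span the kernel of $\tilde X-\bar fI$, so $V=\bar Q_jG$ for a square matrix $G$. By (12), $I\preceq G^\top G\preceq2I$. Differentiation of (7) gives $\Theta_Y(\tilde X,\bar f)Z=V^\top ZV$. Therefore $W_y(\bar w)$ differs by $\lesssim e^3$ from the map $d\mapsto G^\top(\mathcal J_jd)G$. Congruence by $G$ multiplies Frobenius norms by a factor between 1 and 2. So each singular value of $W_y(\bar w)$ is $\lesssim e^3$ or at least $\gamma/2$, which proves (c).

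Proposition 1 now gives $\|x^N-\bar x\|\lesssim e^2$. Since $\bar x\in D$, the projection does not increase the error. ∎

**Theorem 1.** *Let $x_k$ be generated by the algorithm of Figure 1 for program (1).*

(i) *If $f$ is bounded below, every accumulation point $x^*$ satisfies $f(y)\ge f(x^*)-\frac\kappa2\|y-x^*\|^3$ for $y$ near $x^*$. In particular, $0\in\partial f(x^*)$.*

(ii) *Let $\bar x$ be a $\kappa$-minimum with cluster size $r$, let $e_k=\|x_k-\bar x\|$, and suppose $e_0\le\rho$. Then each iteration needs one new evaluation of $(\mathcal F,\mathcal F',\mathcal F'')$, and for all $k$*
$$e_k\le e_0^{\,2^{k-Cr^2}}\qquad\text{and}\qquad e_k\le e_0^{\,(3/2)^k/2},\tag{13}$$
*where $C$ is an absolute constant.*

*Proof.* (i) By (4) and (5), $\inf f\le M\le f$ and $M(x^C)\le f(x^C)\le M(x)-\kappa h^3/6$. Thus $M$ decreases by at least $\kappa h_k^3/12$ in each iteration, and $h_k\to0$. Let $\|y-x^*\|<1/(2\kappa)$. Along a subsequence converging to $x^*$ we eventually have
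$$f(x_k^C)\le M(x_k)\le f(y)+\tfrac\kappa2\|y-x_k\|^3.$$
Passing to the limit proves the claim.

(ii) By Lemma 1, step 5 always accepts $x^P$, so the evaluation made for the test serves the next iteration. The same lemma gives $9\kappa^2e_{k+1}\le(9\kappa^2e_k)^{3/2}$. Since $9\kappa^2e_0\le e_0^{1/2}$, the second bound in (13) follows.

For the first bound, consider only indices with $e_{k+1}>0$. Put $a_k=\log(1/e_k)$, and define the loss of step $k$ by
$$\ell_k=\max\{0,\log_2(2a_k/a_{k+1})\}.$$
Then $a_k\ge2^{k-\sum_{i<k}\ell_i}a_0$, so it suffices to bound the total loss by $Cr^2$. Lemma 1 gives $a_{k+1}\ge\frac54a_k$, and hence $\ell_k<\frac34$. It also shows that $e_k^3<\gamma_0$ for $k\ge r$.

Assign each $k\ge r$ to the element $\gamma\in\Gamma$ of Lemma 2, and put $y_k=c_1\log(1/\gamma)/a_k$. By (11), $a_{k+1}\ge(2-y_k)a_k$. Since $\log_2\frac2{2-y}\le y$ on $[0,1]$ and $\ell_k<1$, we obtain $\ell_k\le y_k$.

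Now fix $\gamma$. Every index assigned to it satisfies $\log(1/\gamma)<3a_k$, and $a_k$ grows by a factor of at least $5/4$ per step. The sum of the corresponding $y_k$ is therefore at most $3c_1\sum_{i\ge0}(4/5)^i=15c_1$. Thus
$$\sum_k\ell_k\le r+15c_1|\Gamma|\le(1+30c_1)r^2.\qquad∎$$

**Remark.** The algorithm has no memory, so (ii) applies from any iterate within $\rho$ of $\bar x$. On each individual instance, (11) with $\gamma=\min\Gamma$ also gives eventual Q-quadratic convergence.

**Remark.** The constrained program of [17] minimizes $c^\top x$ subject to $\lambda_1(\mathcal F(x))\le0$. Its penalty function is
$$c^\top x+\mu\max\{0,\lambda_1(\mathcal F(x))\}=\lambda_1\big(c^\top x\,I+\mu\operatorname{diag}(0,\mathcal F(x))\big).$$
Theorem 1 applies to this operator whenever the solution is a $\kappa$-minimum for it.

## 6. The lower bound

A *method* is a deterministic rule which starts at $x_0=0$ and selects $x_k$ from the values of $(\mathcal F,\mathcal F',\mathcal F'')$ at $x_0,\dots,x_{k-1}$. Its memory and arithmetic are unrestricted.

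Fix a smooth radial function $\chi:\mathbb R^n\to[0,1]$, with a profile independent of $n$. Let it equal 1 for $\|x\|\le\frac12$ and have support in the open unit ball. Let $K\ge1$ be an absolute bound for the second and third derivatives of $\chi(x)$ and of $(u^\top x)\chi(x)$, where $\|u\|=1$.

Take a point $z_0$ of norm $\rho/2$, unit vectors $u_j$, signs $\omega_j=\pm1$, and radii with $R_0\le\rho/4$ and $R_j\le R_{j-1}/10$. Put
$$z_j=z_{j-1}+\omega_jR_ju_j,\qquad B_j=\{x:\|x-z_j\|<R_j\},\qquad\chi_j(x)=\chi\Big(\frac{x-z_{j-1}}{R_{j-1}}\Big).$$
Then $\chi_j$ is supported in $B_{j-1}$ and equals 1 on $B_j$. If $\chi_j$ is multiplied by an affine function, the second and third derivatives of the product vanish outside $B_{j-1}\setminus B_j$. These sets are pairwise disjoint.

**Lemma 3.** *Let $\mathcal F_\omega=\mathcal G_0+\sum_{j\ge1}\mathcal G_j$, where the sum is finite or converges in $\mathcal C^2$. Suppose $\mathcal G_0$ is independent of the signs, and $\mathcal G_j$ depends only on $\omega_1,\dots,\omega_j$ and is supported in $B_{j-1}$. For every method there are signs such that its iterates on $\mathcal F_\omega$ satisfy $x_j\notin B_j$ for all indices $j$ of the construction.*

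*Proof.* We have $x_0=0\notin B_0$. Suppose $\omega_1,\dots,\omega_{j-1}$ have been chosen with $x_i\notin B_i$ for $i<j$. The balls are nested, so the evaluations at these points do not depend on the remaining signs. Hence $x_j$ is determined. The two possible balls $B_j$ are disjoint, and we choose one that misses $x_j$. ∎

**Theorem 2.** *Let $r\ge1$, $p=r(r+1)/2-1$, $m=r$ and $n=p+1$. For every method and every $k$ there is a matrix convex $\mathcal F$ with a $\kappa$-minimum $\bar x$ of multiplicity $r$ such that $\|\bar x\|\le\rho$ and*
$$\|x_k-\bar x\|\ge\big(c\rho/r^4\big)^{2^k(3/4)^{\min\{k,p\}}}.\tag{14}$$
*Here $c\in(0,1)$ is an absolute constant.*

*Proof.* Put $q=\min\{k,p\}$, $\beta=1/(2rK)$ and $R_0=\rho/(4r^2)$. Let
$$R_j=\beta R_{j-1}^{3/2}\quad(1\le j\le q),\qquad R_j=\beta R_{j-1}^2\quad(q<j\le k).$$
Let $u_j$ be the $j$th coordinate vector for $j\le q$, and the $n$th one for $j>q$. Choose traceless matrices $E_1,\dots,E_q\in\mathbb S^r$, orthonormal for $\bullet$. Define
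$$\psi(x)=\|x-z_0\|^2-2\sum_{q<j\le k}\omega_jR_j\,u_j^\top(x-z_{j-1})\,\chi_j(x),$$
$$\mathcal F(x)=\psi(x)I+2r^2\sum_{j\le q}R_j\big(u_j^\top(x-z_0)-\omega_jR_j\chi_j(x)\big)E_j.$$
This family has the form required by Lemma 3.

The third derivative of the term containing $\chi_j$ has norm at most $2r^2\beta^2K\le1$ for $j\le q$, and at most $2\beta K\le1$ for $j>q$. Its second derivative has norm at most $R_{j-1}\le1$. By disjointness, $\mathcal F''$ is 1-Lipschitz and $\mathcal F''(x)[d,d]\succeq\|d\|^2I$ everywhere.

Put $\bar x=z_k$. Near this point all $\chi_j$ equal 1, so that
$$\mathcal F(x)=\psi(x)I+2r^2\sum_{j\le q}R_j\,u_j^\top(x-\bar x)E_j,\qquad\nabla\psi(\bar x)=2\sum_{j\le q}\omega_jR_ju_j.$$
In particular, $\|\mathcal F'(\bar x)\|\le1$ and $\|\mathcal F''(\bar x)\|=2$. The matrix
$$Y=r^{-1}I-r^{-2}\sum_{j\le q}\omega_jE_j$$
has trace 1, and it is positive definite because $q<r^2$. It satisfies $\mathcal F'(\bar x)^*Y=0$ and $Y\bullet\mathcal F(\bar x)=f(\bar x)$. Hence
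$$f(x)\ge Y\bullet\mathcal F(x)\ge f(\bar x)+\tfrac12\|x-\bar x\|^2.$$
Thus $\bar x\in B_0$ is a $\kappa$-minimum of multiplicity $r$, whatever the signs.

Lemma 3 provides signs with $\|x_k-\bar x\|\ge R_k$. If $R_j=\beta R_{j-1}^\alpha$ with $\alpha\ge3/2$, then $\beta^2R_j\ge(\beta^2R_{j-1})^\alpha$. Therefore $R_k\ge(\beta^2R_0)^{(3/2)^q2^{k-q}}$. This is (14) with $c=1/(16K^2)$. ∎

The number $p$ is the codimension of the manifold of matrices whose largest eigenvalue has multiplicity $r$. Each of its defining equations can force one step of order $3/2$. All instances in the construction have the same multiplicity, so revealing it would not help the method.

Consider now all instances of (1), of any sizes $n$ and $m$, which have a $\kappa$-minimum $\bar x$ with $\|\bar x\|\le\rho$ and cluster size at most $r$. Let $N_r(\varepsilon)$ be the least $k$ for which some method guarantees $\|x_k-\bar x\|\le\varepsilon$ on all of them.

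**Corollary 1.** *Let $0<\varepsilon\le\rho$ and $\mathcal L=\log_2(\log\varepsilon/\log\rho)$. With an absolute constant $C$,*
$$\mathcal L+\tfrac1{15}\min\{r^2,\mathcal L\}-C\ \le\ N_r(\varepsilon)\ \le\ \mathcal L+C\min\{r^2,\mathcal L\}+C.$$

*Proof.* The upper bound follows from the two estimates in (13).

For the lower bound let $k=N_r(\varepsilon)$. Let $s\le r$ be the largest positive integer with $p_s=s(s+1)/2-1\le k$. Then $p_s+1\ge\min\{r^2,k\}/3$. Theorem 2, applied with $s$ in place of $r$, gives
$$\mathcal L\le k-p_s\log_2\tfrac43+\log_2\big(1+\log(s^4/c)\big)\le k-\tfrac15(p_s+1)+C'$$
for an absolute $C'$. Thus $k\ge\mathcal L+\min\{r^2,k\}/15-C'$. In particular $k\ge\mathcal L-C'$, and inserting this into the minimum proves the claim. ∎

## 7. Merits of the guess

One might hope that the iteration $x\mapsto x^C$ is already quadratically convergent, so that steps 2 to 4 could be dropped. This is false, even in the convex case. Constants in this section depend on the instance.

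**Proposition 2.** *Let $\bar x$ denote a $\kappa$-minimum of (1).*

(a) *There is an instance with $n=1$, $m=3$ and $\bar x=0$ such that $x^C=(1+o(1))x^{3/2}$ as $x\downarrow0$.*

(b) *Suppose $\mathcal F''(\bar x)[d,d]\succ0$ for $d\ne0$. Let $\lambda_1(\bar X)$ have multiplicity $\bar r\ge2$, and put $\theta=2^{1-\bar r}$. Then $\|x^C-\bar x\|=O(e^{3/(2-\theta)})$.*

(c) *For each $\bar r\ge3$ there is an instance as in (b) and a $c>0$ with $\|x^C-\bar x\|\ge c\,e^{3/(2-\theta)}$ for all $x$ near $\bar x$.*

*Proof.* (a) Take $\mathcal F(y)=\operatorname{diag}(-y,\ y^2-y^3,\ y^3-y^2)$ and $x=e>0$. By Lemma 1, $x^C=O(e^{3/2})$. For $y$ of this size,
$$U_x(y)=\max\{-y,|y^2-e^3|\}+\kappa e^3/3+O(e^{7/2}).$$
The maximum vanishes at $y=e^{3/2}$, so it is $O(e^{7/2})$ at $x^C$. This proves (a).

(b) Put $t=\|x^C-\bar x\|$. We may assume $t\ge e^2$. Optimality in (4) gives $Y\in\partial\lambda_1(T_x(x^C))$ with $\mathcal F'(x^C)^*Y=O(e^2)$.

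Since $T_x(x^C)=\bar X+O(t)$, perturbation of invariant subspaces gives $Y=\bar Q_{\bar r}Z\bar Q_{\bar r}^\top+O(t)$ with $Z\succeq0$. The matrix $Z$ satisfies $\operatorname{tr}Z=1$ and $\mathcal J_{\bar r}^*Z=0$ up to $O(t)$. These equations have a positive semidefinite solution, because $\bar x$ is critical.

We use Sturm's error bound [22]: for a feasible linear system over the semidefinite cone of order $\bar r$, a bounded semidefinite matrix with residual $O(t)$ lies within $O(t^\theta)$ of a solution. Hence there is $\bar Y\in\partial\lambda_1(\bar X)$ with $\mathcal F'(\bar x)^*\bar Y=0$ and $Y-\bar Y=O(t^\theta)$.

The functions $Y\bullet\mathcal F$ and $\bar Y\bullet\mathcal F$ are strongly convex near $\bar x$, with a fixed modulus. This gives the first inequality in
$$ct^2-O(e^2t)\le(\bar Y-Y)\bullet(\mathcal F(x^C)-\bar X)\le(\bar Y-Y)\bullet(\mathcal F(x^C)-T_x(x^C))=O(e^3t^\theta).$$
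The second is monotonicity of $\partial\lambda_1$. It follows that $t=O(e^2+e^{3/(2-\theta)})$, and $3/(2-\theta)\le2$.

(c) We use a chain of equations of the type in [22]. Write $r=\bar r$. Define $\mathcal A:\mathbb R^{r-1}\to\mathbb S^r$ and $S\in\mathbb S^r$ by
$$\mathcal A^*Y=(Y_{22}-Y_{13},\ \dots,\ Y_{r-1,r-1}-Y_{1r},\ Y_{rr}),\qquad S\bullet Y=Y_{12}.$$
Let $\mathcal F(y)=\|y\|^2I+\mathcal Ay+\|y\|^3S$. Its $(1,1)$ entry is $\|y\|^2$, and $\bar x=0$ is a $\kappa$-minimum as in (b).

The second-order Taylor polynomial of $\|\cdot\|^3$ at $x$ has value $e^3$ at the origin. Hence, for $\|y\|\le e$,
$$U_x(y)=g(y)+\kappa e^3/3+O(e^2\|y\|),\qquad g(y)=\|y\|^2+\lambda_1(\mathcal Ay+e^3S).\tag{15}$$
The minimizer $y^*$ of $g$ satisfies $\|y^*\|^2\le g(y^*)\le g(0)\le e^3$. By minimax duality, $y^*=-\frac12\mathcal A^*Y^*$, where $Y^*$ maximizes
$$e^3Y_{12}-\tfrac14\|\mathcal A^*Y\|^2\quad\text{over }Y\succeq0,\ \operatorname{tr}Y=1.$$
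Test this with $Y=vv^\top/\|v\|^2$, where $v=(1,a,a^2,a^4,\dots,a^{2^{r-2}})$ and $a=(e^3/r)^{\theta/(2-\theta)}$. The value is at least $e^3a/r-a^{2/\theta}/4=3e^3a/(4r)$. Therefore $Y_{12}^*\ge3a/(4r)$.

Put $t=\|\mathcal A^*Y^*\|=2\|y^*\|\le1$. Semidefiniteness gives $|Y_{1r}^*|\le t^{1/2}$ and $|Y_{1i}^*|\le(t+|Y_{1,i+1}^*|)^{1/2}$ for $2\le i<r$. By induction, $Y_{12}^*\le2t^\theta$. Thus $\|y^*\|\ge c\,e^{3/(2-\theta)}$, and the exponent is less than 2.

Finally, strong convexity of $g$ and (15) give
$$\|x^C-y^*\|^2\le g(x^C)-g(y^*)=O\big(e^2(\|x^C\|+\|y^*\|)\big).$$
If $\|x^C\|\le\|y^*\|/2$, this forces $\|y^*\|=O(e^2)$, which is impossible for small $e$. ∎

## 8. The composite program (2)

The analysis extends to every Lipschitz $\phi$ definable in an o-minimal structure on the real field. This covers all Lipschitz semialgebraic functions, such as intermediate eigenvalues and sums of singular values.

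We use the $\Lambda$-regular stratification theorem [9, 13] in the following form. Every closed definable set in $\mathbb R^N$ has a finite partition into strata $S$ with two properties.

1. The frontier $\overline S\setminus S$ is a union of strata of lower dimension.
2. In suitable linear coordinates $\zeta=(\zeta',\zeta'')$, the stratum $S$ is the graph of a Lipschitz $\mathcal C^3$ map $\psi_S$ on an open set $O_S\subset\mathbb R^{\dim S}$, and
$$\|\psi_S^{(i)}(\zeta')\|\le C\min\{1,\operatorname{dist}(\zeta',\partial O_S)\}^{1-i},\qquad i=1,2,3.\tag{16}$$

Fix such a stratification of the graph of $\phi$, and put $\Theta_S(\zeta)=\zeta''-\psi_S(\zeta')$ for $\zeta'\in O_S$. Modify step 2 of Figure 1 as follows. Among the strata within distance $\tau$ of $\zeta=(\mathcal F(x),f(x))$, select one of least dimension, and use $\Theta=\Theta_S$. If $\Theta_S$ is undefined at $\zeta$, put $x^N=x^C$.

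**Theorem 3.** *Let $\phi$ be 1-Lipschitz and definable. Then Theorem 1 holds for the modified algorithm and program (2), with $Cr^2$ replaced by a constant $C_\phi$. This constant depends only on $\phi$ and the norm on its domain. It is independent of $n$, $\kappa$ and $\mathcal F$.*

*Proof.* Only Lemma 2 and the set $\Gamma$ must be replaced. Constants $C$ below depend on $\phi$, the norm and the stratification.

Put $\bar\zeta=(\mathcal F(\bar x),\bar f)$ and $\gamma_0=1/(C_0\kappa)$, with $C_0$ large. Let $\Gamma$ consist of $\gamma_0$ and those of the following numbers which lie in $(0,\gamma_0)$:

- the distances $\operatorname{dist}(\bar\zeta,S)$ to the strata;
- the singular values of the derivative of $y\mapsto\Theta_S(\mathcal F(y),\bar f)$ at $\bar x$, for each $S$ such that $\Theta_S$ is defined at $\bar\zeta$.

Each of these derivatives has rank at most $N$, so $|\Gamma|\le C$.

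Let $e$ and $\gamma$ be as in Lemma 2. Again we may assume $e\le\gamma^{c_1}$. Every stratum has distance at most $e^3$ or at least $\gamma$ from $\bar\zeta$. Since $\|\zeta-\bar\zeta\|\le C\kappa e$, the strata within $\tau$ of $\zeta$ are exactly those of the first kind. The selected stratum $S$ has least dimension among them, so its frontier is at distance at least $\gamma$ from $\bar\zeta$.

Choose $\zeta_0\in S$ within $2e^3$ of $\bar\zeta$. The Lipschitz map $\psi_S$ extends to $\overline{O_S}$, and its graph over $\partial O_S$ is the frontier of $S$. Hence $\operatorname{dist}(\zeta_0',\partial O_S)\ge\gamma/C$. By (16), after enlarging $C$, the map $\Theta_S$ is defined on the ball of radius $\gamma/C$ about $\bar\zeta$, and its first three derivatives are at most $C\gamma^{-2}$ there. This gives hypothesis (a) of Proposition 1, with $\delta$ a fixed power of $\gamma$.

The function $\phi(Y)-t$ is Lipschitz and vanishes on $S$. Therefore
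$$\phi(Y)-t\le C\operatorname{dist}((Y,t),S)\le C^2\|\Theta_S(Y,t)\|,$$
which gives (b). As $\Theta_S$ is Lipschitz and vanishes at $\zeta_0$, we have $\|W(\bar w)\|\le Ce^3$. By the definition of $\Gamma$, no singular value of $W_y(\bar w)$ lies in $(e^3,\gamma)$. This gives (c), and (11) follows.

The number of indices with $e_k^3\ge\gamma_0$ is bounded in terms of $C_0$. The proof of Theorem 1 bounds the total loss by this number plus $15c_1|\Gamma|$. ∎

Definability ensures that only boundedly many scales can disturb the Newton step. Convexity does not ensure this, and it cannot take the place of definability.

**Theorem 4.** *For each $\kappa\ge10$ there are a convex 1-Lipschitz function $\phi$ on $(\mathbb R^3,\|\cdot\|_1)$ and a constant $C$ with the following property. For every method there is an $\mathcal F:\mathbb R\to\mathbb R^3$ with a $\kappa$-minimum $\bar x$, $|\bar x|\le\rho$, such that*
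$$|x_k-\bar x|\ge\exp\big(-C(3/2)^k\big)\quad\text{for all }k.$$

*Proof.* Use the construction of Section 6 with $n=1$, $u_j=1$, $z_0=\rho/2$, and
$$R_0=\rho/4,\qquad\eta_j=R_{j-1}^3/K,\qquad R_j=2^{-j}\sqrt{\eta_j}/3.$$
Then $\log(1/R_j)=\frac32\log(1/R_{j-1})+O(j)$, so $\log(1/R_j)=O((3/2)^j)$.

For a finite or infinite sign sequence $\omega$ put $\pi_\omega=\sum_j\omega_j\eta_j$. For an infinite one put $\xi_\omega=\lim_jz_j$. The function
$$v(s)=\sum_{j\ge1}4^{-j}\sum_{\alpha\in\{\pm1\}^{j-1}}|s-\pi_\alpha|$$
is convex and $\frac12$-Lipschitz. Let $\mu_\omega$ be the subgradient of $v$ at $\pi_\omega$ obtained by replacing each absolute value by $\operatorname{sign}(\pi_\omega-\pi_\alpha)$.

Suppose the infinite sequences $\omega$ and $\omega'$ first differ at position $j$, and let $\alpha$ be their common prefix. Then $|\xi_\omega-\xi_{\omega'}|\le3R_j$. The numbers $\pi_\omega$ and $\pi_{\omega'}$ lie on opposite sides of $\pi_\alpha$, each at distance at least $\eta_j/2$. At $\pi_\omega$, the term of $v$ belonging to $\alpha$ therefore exceeds its linearization at $\pi_{\omega'}$ by at least $4^{-j}\eta_j=9R_j^2$. All other terms are convex, so
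$$v(\pi_\omega)\ge v(\pi_{\omega'})+\mu_{\omega'}(\pi_\omega-\pi_{\omega'})+(\xi_\omega-\xi_{\omega'})^2.\tag{17}$$

With the supremum taken over infinite sequences, define
$$\phi(y)=y_1+\sup_{\omega'}\big\{\xi_{\omega'}^2-2\xi_{\omega'}y_2+v(\pi_{\omega'})+\mu_{\omega'}(y_3-\pi_{\omega'})\big\}.$$
This function is convex and 1-Lipschitz for $\|\cdot\|_1$. Put
$$\mathcal F_\omega(x)=(x^2,\ x,\ g_\omega(x)),\qquad g_\omega=\sum_{j\ge1}\omega_j\eta_j\chi_j.$$
The series converges in $\mathcal C^2$. Its partial sums have third derivatives bounded by 1, so $g_\omega''$ is 1-Lipschitz.

Each $\chi_j$ equals 1 near $\bar x=\xi_\omega$. Hence $g_\omega(\bar x)=\pi_\omega$ and $g_\omega'(\bar x)=g_\omega''(\bar x)=0$. By (17), $f(\bar x)=v(\pi_\omega)$. Taking $\omega'=\omega$ in the supremum gives
$$f(x)\ge f(\bar x)+|x-\bar x|^2-\tfrac1{12}|x-\bar x|^3.$$
Thus $\bar x$ is a $\kappa$-minimum.

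Lemma 3 provides signs with $|x_k-z_k|\ge R_k$ for all $k$. Since $|\bar x-z_k|\le R_k/9$, we obtain $|x_k-\bar x|\ge R_k/2$. ∎

By Lemma 1, order $3/2$ is attained for every Lipschitz $\phi$, so Theorem 4 is sharp. For $\lambda_1$, the exact coefficient of $r^2$ in Corollary 1 remains open.
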